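# Exact variable selection by iterated partial rank correlation screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening by a marginal rank correlation tolerates heavy tails and unknown transformations, but it can only find predictors that are marginally associated with the response. This paper gives a rank procedure without that restriction. The predictors have arbitrary continuous marginals and a normal copula with eigenvalues bounded above and below. The precision matrix is unknown and may be dense. There are three main results. First, in every regression that is monotone in each predictor, the procedure selects exactly the active predictors once their partial importances exceed $\log p/n$, up to a power of $\log n$. This covers transformation and generalized linear models and requires no moments. Smooth nonmonotone effects are also covered. Second, if the response depends monotonically on a sum of $s$ unknown monotone components, no signal condition is needed. The procedure keeps $O(s)$ predictors, and these determine the conditional distribution of the response with error $\sqrt{s\log p/n}$, up to a power of $\log n$. Third, both rates are minimax optimal up to these powers. The procedure takes $O(np^2)$ operations after ranking.

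## 1. Introduction

When the number of predictors $p$ is exponential in a power of the sample size $n$, a common first step is to rank the predictors by a simple utility and discard most of them. Fan and Lv (2008) used the Pearson correlation for linear models, and Fan and Song (2010) treated generalized linear models. Utilities requiring less structure were proposed by Hall and Miller (2009), Zhu et al. (2011), Mai and Zou (2015) and Huang and Zhu (2016).

Our starting point is the robust rank correlation screening (RRCS) of Li, Peng, Zhang and Zhu (2012). They ranked predictors by the Kendall $\tau$ in the transformation model $H(Y)=\mathbf X^T\beta+\varepsilon$. They proved sure screening with only second moments of the predictors, for $\log p=O(n^\delta)$ and signals of order $n^{-\kappa}$ with $\delta+2\kappa<1$. Their theory assumes symmetry and shape conditions, and it assumes that each active predictor is marginally correlated with the response. To deal with predictors that matter only jointly, they proposed an iterative method, which they supported by simulations. They left generalized linear models as an open problem.

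Several later methods dispense with marginal signals under other assumptions. Wang (2009) analyzed forward regression in the normal linear model. Neykov, Liu and Cai (2016) and Rejchel and Bogdan (2020) allowed an unknown link, for normal predictors or under a linearity condition. Han et al. (2017) and Dai et al. (2022) estimated a single linear index. Gamarnik and Gaudio (2019) treated sparse monotone regression with independent predictors. The knockoffs of Candès et al. (2018) need no regression model, but they use the law of the predictors. Closest to our setting, Cai and Zhang (2018) gave optimal rank methods when the predictors *and the response* jointly have a normal copula. That assumption makes the regression linear in the normal scores.

Two difficulties remain when the predictors are both dependent and heavy tailed. The first is that a heavy-tailed predictor acts mainly through its rare large values. For a sum of $s$ Cauchy predictors, the Kendall $\tau$ and the normal score covariance are of order $1/s$ up to logarithms, so they need about $s^2$ observations (Section 4.2). Nonlinear scores that emphasize the tails are required. The second is that such a score must be adjusted for the other predictors, although the model is not additive on any known scale and the precision matrix cannot be estimated.

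We resolve both for predictors with a normal copula. The resulting procedure selects the true model exactly in the range $\delta+2\kappa<1$ of RRCS, with the marginal signal replaced by a partial one. To our knowledge, no earlier polynomial time method has this guarantee for general monotone regressions with unknown, dense dependence. The proofs rest on three facts.

1. The interactions that bias a centered nonlinear score have bounded total energy (Lemma 1). Consequently, in each round only a few scores are badly biased.
2. An approximate inverse of the latent correlation matrix, valid on new data, can be computed without any sparsity (Lemma 3).
3. For an additive index with arbitrary tails, predictors of small total importance are jointly negligible (Theorem 1(iii)).

Section 2 defines the utility and the procedure. Section 3 states their properties. Section 4 discusses particular models, and Section 5 concludes. All proofs are in the Appendix.

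## 2. Partial rank correlation screening

### 2.1. Partial rank correlations and their relationship with marginal ones

We observe $n\ge3$ independent copies of $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R$. Let $F_k$ and $F_Y$ be the distribution functions of $X_k$ and $Y$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The following condition is assumed throughout.

**(C1)** Each $F_k$ is continuous. The vector $Z$ with entries $Z_k=\Phi^{-1}(F_k(X_k))$ is $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$.

The letters $c$ and $C$, with or without subscripts, denote positive constants depending only on $\Lambda$. Put
$$\Omega=\Sigma^{-1},\qquad R=F_Y(Y),\qquad m(Z)=E(R\mid Z).$$
The response may be discrete. The active set $\mathcal M_*$ consists of the coordinates on which $m$ depends, and $s=|\mathcal M_*|$.

For a weight function $w$, define the *partial rank correlation*
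$$\tau_k(w)=E\big[R\{w(Z_k)(\Omega Z)_k-w'(Z_k)\}\big].\tag{2.1}$$
If $m$ is smooth, integration by parts gives $\tau_k(w)=E\{w(Z_k)\,\partial_km(Z)\}$. Thus $\tau_k(w)$ is a weighted average derivative [Powell, Stock and Stoker (1989)] of the expected rank of $Y$. We write $\gamma_k=\tau_k(1)$, so that $\gamma=\Omega E(RZ)$ is the slope of the linear regression of $R$ on $Z$.

These quantities are summarized by one function. The variable $\eta_k=(\Omega Z)_k-Z_k$ is independent of $Z_k$ and has variance at most $\Lambda$. Set
$$a_k(z)=E(R\mid Z_k=z)+\int_0^zE(R\eta_k\mid Z_k=x)\,dx,\qquad \mathcal I_k=\operatorname{Var}a_k(Z_k).\tag{2.2}$$
One integration by parts gives
$$\tau_k(w)=E\big[a_k(Z_k)\{Z_kw(Z_k)-w'(Z_k)\}\big].\tag{2.3}$$
For smooth $m$ we have $a_k'(z)=E(\partial_km\mid Z_k=z)$, so $a_k$ is the accumulated local effect of Apley and Zhu (2020). We call $\mathcal I_k$ the *partial importance* of $X_k$.

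If $m$ is additive, $\mathcal I_k$ is the variance of its $k$th component, whatever the correlations. If the predictors are independent, $\mathcal I_k^{1/2}$ is the largest covariance between $R$ and a standardized function of $X_k$. In all cases $\mathcal I_k\ge\gamma_k^2$.

### 2.2. The screening utility

Define $\lambda$ and $L>0$ by
$$\lambda^2=\frac{\log(pn)\,(\log n)^3}{n},\qquad \varphi(L)=\lambda^2.\tag{2.4}$$
We consider only small $\lambda$, so that $3\le L\le\sqrt{2\log n}$.

Let $\chi(x)=\cos^2(\pi x/2)I(|x|\le1)$. Its integer translates sum to one. For integers $l$ with $|l|\le L^2-3$, put
$$\chi_l(z)=\chi(Lz-l),\qquad q_l=\varphi(l/L)/L,\qquad w_l=\frac{\chi_l-E\chi_l(Z_1)}{\sqrt{q_l}}.$$
The density $\varphi$ varies by a bounded factor on $\{|Lz-l|\le2\}$, so $Ew_l(Z_1)^2\le C$. The utility to be estimated is
$$\omega_k=\max(|\gamma_k|,\omega_k^+),\qquad \omega_k^+=\max_l|\tau_k(w_l)|.\tag{2.5}$$

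### 2.3. The iterative procedure

The procedure has three constants $C_0,C_1,c_1$. Put $\ell=10\log(pn)$, $T=\lceil C_0\log n\rceil$ and $d=\lfloor c_1/\lambda^2\rfloor$.

*Ranks.* Use half of the observations as a reference sample, with empirical distribution functions $\hat F_k$ and $\hat F_Y$. For each other observation, let $\hat R=\hat F_Y(Y)$, and let $\hat Z_k$ be $\Phi^{-1}(\hat F_k(X_k))$ clipped to $[-L,L]$, in the manner of Liu, Lafferty and Wasserman (2009). Arrange these observations in $(T+1)(2T+1)$ disjoint batches of $N$ pairs each, with $N$ as large as possible. For the $i$th pair of a batch, write $\Delta_i=(\hat Z_i-\hat Z_i')/\sqrt2$. Put $\alpha=\sqrt{\ell/N}$, and note that
$$\alpha^2\le C\lambda^2/\log n.\tag{2.6}$$
Given a vector $\theta$ that stands in for the $k$th column of $\Omega$, a batch yields
$$\hat\tau_k(w,\theta)=\frac1N\sum_{i=1}^N\hat R_i\big\{w(\hat Z_{ik})\,\theta^T(\hat Z_i-\hat Z_i')-w'(\hat Z_{ik})\big\}.\tag{2.7}$$

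*Balancing.* Let $J\subset\{1,\dots,p\}$, and let $u\in\mathbb R^J$ be a unit vector. Vectors are extended by zeros when necessary. On a new batch, start from $D_0=0$ and compute, for $i=1,\dots,N$,
$$y_i=(\sinh(\alpha D_{i-1,j}))_{j\in J},\qquad \vartheta_i=-2\Lambda\frac{y_i}{\|y_i\|_2},\qquad D_i=D_{i-1}+(\Delta_i\Delta_i^T\vartheta_i)_J-u,$$
with $0/0=0$. Return $\mathcal B_J(u)=N^{-1}\sum_i\vartheta_i$. For general $u$, return $\|u\|_2\mathcal B_J(u/\|u\|_2)$.

*Directions.* Let $k\in J$ and $A\subset J$. Start from the coordinate vector $u^0=e_k$. For $r=0,\dots,T-1$, set
$$\theta^r=\mathcal B_J(u^r),\qquad u^{r+1}=(u^r-\hat\Sigma^r\theta^r)_A,$$
where $\hat\Sigma^r=N^{-1}\sum_i\Delta_i\Delta_i^T$ comes from another new batch. Return $\theta(k,A,J)=\sum_r\theta^r$.

*A round.* Given a working set $A$, a round uses $2T+1$ new batches, shared by all $k$. It computes directions from the first $2T$. From the last it computes
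$$\hat\omega_k^+=\max_l\big|\hat\tau_k\big(w_l,\theta(k,A,\{1,\dots,p\})\big)\big|,\qquad \hat b_k=\hat\tau_k\big(1,\theta(k,A\cup\{k\},A\cup\{k\})\big).$$

The full procedure is as follows.

*Step 1.* Set $A_0=\varnothing$.

*Step 2.* For $t=0,\dots,T-1$, run a round with $A_t$. Among the indices outside $A_t$, take the $d$ with the largest $\hat\omega_k^+$ and the $d$ with the largest $|\hat b_k|$, or all of them if fewer remain. Add these to $A_t$ to form $A_{t+1}$.

*Step 3.* Run a last round with $A_T$. Put $\hat\omega_k=\max\{\hat\omega_k^+,|\hat b_k|I(k\in A_T)\}$, and select
$$\widehat{\mathcal M}=\{k:\hat\omega_k>2C_1\lambda\}.$$

The procedure depends on the data only through the ranks of each variable. It does not use $s$. Each observation costs $O(p)$ operations for each $k$, so the total after ranking is $O(np^2)$.

## 3. Sure screening and selection properties

Some statements use one of two conditions on the regression.

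**(M1)** $P(Y\ge y\mid\mathbf X=x)$ is monotone in each $x_k$, in a direction that depends only on $k$.

**(M2)** $P(Y\ge y\mid\mathbf X)=Q\big(y,\sum_{k\in\mathcal M_*}f_k(X_k)\big)$, where each $f_k$ is real valued and monotone, and $Q$ is nondecreasing in its second argument.

Condition (M2) implies (M1). None of the functions needs to be known or continuous, and the $f_k(X_k)$ need not be integrable.

**Remark 1.** We have $m=\int P(Y\ge y\mid\mathbf X)\,dF_Y(y)$. Under (M1), the functions in this mixture cannot cancel. Hence $k\notin\mathcal M_*$ exactly when $Y$ and $X_k$ are independent given the other predictors.

We measure the loss from keeping only the predictors in a set $A$ by
$$\mathcal R(A)=\int E\big|P(Y\ge y\mid\mathbf X)-P(Y\ge y\mid\mathbf X_A)\big|\,dF_Y(y).$$

**Theorem 1.** *Assume (C1).*

*(i) $\mathcal I_k=\omega_k=0$ for $k\notin\mathcal M_*$, and $\sum_k\mathcal I_k\le\Lambda\operatorname{Var}(R)$.*

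*(ii) Under (M1), each $a_k$ is monotone, and $\mathcal I_k=0$ if and only if $k\notin\mathcal M_*$.*

*(iii) Under (M2), if $s\le n$, then for every set $A$,*
$$\mathcal R(A)\le C(\log n)^{3/2}\Big(\sum_{k\notin A}\mathcal I_k\Big)^{1/2}+\frac Cn.$$

**Remark 2.** Part (iii) is uniform over the link and the tails of the components. It cannot be extended to (M1). For the tribes function of Ben-Or and Linial (1985), $\sum_k\mathcal I_k$ is of order $(\log s)^2/s$, while $\mathcal R(\varnothing)$ stays away from zero. The use of Khintchine's inequality in the proof follows Gotsman and Linial (1994), who treated threshold functions of independent signs.

The next theorem is the main one. It makes no assumption on the form of the regression.

**Theorem 2.** *Assume (C1). The constants $C_0,C_1,c_1$, and a constant $C_2$, can be chosen so that the following holds. Suppose that $(s+1)\lambda^2\le c$, and let*
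$$s_{\rm w}=|\{k\in\mathcal M_*:\omega_k<C_2\lambda\}|$$
*be the number of weak active predictors. Then, with probability at least $1-1/(pn)$,*
$$|\widehat{\mathcal M}\,\triangle\,\mathcal M_*|\le Cs_{\rm w}\qquad\text{and}\qquad\sum_{k\notin\widehat{\mathcal M}}\omega_k^2\le Cs_{\rm w}\lambda^2.$$

The utility $\omega_k$ captures the partial importance in two broad cases.

**Proposition 1.** *Suppose that $a_k$ is monotone, or that it is absolutely continuous with $Ea_k'(Z_k)^2\le cL^2\mathcal I_k$ for a small enough $c$. Then $\mathcal I_k\le C(\omega_k^2+\lambda^2)\log n$.*

**Theorem 3.** *Assume (C1). Each of the following holds with probability at least $1-1/(pn)$.*

*(i) Suppose that (M1) holds or, more generally, that every active $a_k$ meets one of the conditions of Proposition 1. If $s\ge1$ and*
$$\min_{k\in\mathcal M_*}\mathcal I_k\ge C\,\frac{\log(pn)(\log n)^4}{n},\tag{3.1}$$
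*then $\widehat{\mathcal M}=\mathcal M_*$.*

*(ii) Suppose that (M2) holds and $(s+1)\lambda^2\le c$. Then, whatever the signal strengths,*
$$|\widehat{\mathcal M}|\le Cs,\qquad\mathcal R(\widehat{\mathcal M})\le C(\log n)^{7/2}\sqrt{\frac{s\log(pn)}n}.$$

**Remark 3.** Suppose that $\mathcal I_k^{1/2}\ge cn^{-\kappa}$ on $\mathcal M_*$ and $\log p=O(n^\delta)$, with $\delta+2\kappa<1$. Then (3.1) holds for large $n$. This is the range in Theorem 2 of Li et al. (2012), but here an active predictor may have marginal Kendall $\tau$ equal to zero, and no inactive predictor is retained. Part (i) needs no separate sparsity assumption.

**Remark 4.** The directions play the role of the debiasing vectors of Zhang and Zhang (2014) and Javanmard and Montanari (2014). With an unknown dense precision matrix, confidence intervals of length $n^{-1/2}$ require $s\lesssim\sqrt n/\log p$, even in the linear model [Cai and Guo (2017)]. Theorem 2 allows $s$ nearly as large as $n/\log p$. It does not control the bias of every score. It controls the number of badly biased scores, and iteration reduces that number.

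Both rates in Theorem 3 are already necessary in the normal linear model, apart from powers of $\log n$. The argument is a standard use of Fano's method; compare Wainwright (2009).

**Theorem 4.** *Let $B=\lfloor p/s\rfloor\ge256$ and $s\log B\le4n$. Consider linear models with independent standard normal predictors and errors, $s$ active predictors, and $\min_{k\in\mathcal M_*}\mathcal I_k\ge\log B/(32\pi n)$. Every rule $\widetilde{\mathcal M}$ that keeps at most $s\sqrt B$ predictors satisfies, over these models,*
$$\sup E|\mathcal M_*\setminus\widetilde{\mathcal M}|\ge\frac s2,\qquad\sup E\,\mathcal R(\widetilde{\mathcal M})\ge c\sqrt{\frac{s\log B}{n}}.$$

## 4. Discussion of particular models

### 4.1. Transformation, generalized linear and single-index models

Condition (M2) holds in the transformation model for every increasing $H$ and every law of the independent error. It also holds in the additive version
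$$H(Y)=\sum_kf_k(X_k)+\varepsilon$$
with unknown monotone $f_k$, and in single-index models with a monotone link and independent errors.

A one-parameter exponential family is stochastically increasing in its natural parameter. Hence generalized linear models with a monotone link, known or unknown, satisfy (M2) too. Under (C1), Theorem 3 therefore gives the kind of rank screening theory for these models that Li et al. (2012) asked for, although for a different statistic.

The second case of Proposition 1 allows symmetric effects. For example, let the predictors be independent, and let the law of $Y$ depend on $Z_k$ through $Z_k^2$. Then the Kendall $\tau$ and $\gamma_k$ both vanish, while $\mathcal I_k$ need not.

### 4.2. Why tail weights are needed

Let $Y=X_1+\dots+X_s$, with $s\ge2$ and independent standard Cauchy predictors. Then
$$a_k(Z_k)=\frac12+\frac1\pi\arctan\frac{X_k}{2s-1},\qquad\text{so}\qquad\mathcal I_k\asymp\frac1s\qquad(k\le s).$$
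The population Kendall $\tau$ is
$$\frac2\pi E\arctan\frac{|X_k-X_k'|}{2s-2}\asymp\frac{\log s}s,$$
and $\gamma_k=O\{(\log s)^{3/2}/s\}$. Both lie below the sampling error $n^{-1/2}$ until $n$ is of order $s^2$, up to logarithms. Theorem 3 gives exact selection when $n\ge Cs\log(pn)(\log n)^4$.

## 5. Concluding remarks

For predictors with a well-conditioned normal copula, selecting variables in an arbitrary monotone regression is no harder than in the normal linear model, up to powers of $\log n$. Ranks and polynomial time suffice.

The results have limits. Condition (C1) concerns the joint law of the predictors. It excludes categorical predictors and strong common factors, and it is not implied by the bivariate conditions of Li et al. (2012). Outside (M1), a predictor that acts only through interactions may have $\mathcal I_k=0$, and Theorem 2 counts it as weak. Optimality is in the minimax sense, not for each model. Finally, the sample splitting and the constants were chosen for the proofs. We have not studied the procedure numerically, and we do not know the best power of $\log n$.

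## Appendix: Proofs of theorems

### A.1. Gaussian tools

We use three facts.

**(G1)** For square integrable $g_k$, $\operatorname{Var}\sum_kg_k(Z_k)\le\Lambda\sum_k\operatorname{Var}g_k(Z_k)$. To see this, expand in Hermite polynomials. The terms of degree $r$ have correlation matrix $(\Sigma_{jk}^r)$, whose norm is at most $\Lambda$ by Schur's product theorem. See also Guo and Zhang (2022).

**(G2)** [Chen, Dafnis and Paouris (2015), Theorem 1(i).] If $V$ is a centered normal vector whose correlation matrix has norm at most $b$, and $g_k\ge0$, then
$$E\prod_kg_k(V_k)\le\prod_k\{Eg_k(V_k)^b\}^{1/b}.$$

**(G3)** For a vector field $u$, let $\delta(u)=\sum_j\{u_j(Z)(\Omega Z)_j-\partial_ju_j(Z)\}$. Then $E\delta(u)=0$ and
$$E\delta(u)^2=E(u^T\Omega u)+\sum_{j,k}E(\partial_ku_j\,\partial_ju_k).$$
This follows by applying $E\{\psi\,\delta(u)\}=E(u^T\nabla\psi)$ twice, together with $\partial_k\delta(u)=(\Omega u)_k+\delta(\partial_ku)$. We need it only for polynomial fields and for bounded fields with bounded Lipschitz derivatives.

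**Lemma 1.** *Let $v^{kl}=E\{Rw_l(Z_k)\Omega Z\}\in\mathbb R^p$. Then $v^{kl}$ is supported on $\mathcal M_*\cup\{k\}$, $\|v^{kl}\|_2\le C$, and*
$$\sum_{k=1}^p\max_l\sum_{j\ne k}(v^{kl}_j)^2\le C.$$

*Proof.* The variable $(\Omega Z)_j$ is centered and independent of $Z_{-j}$, which gives the support. The norm bound follows from the Cauchy–Schwarz inequality and $\operatorname{Cov}(\Omega Z)=\Omega$.

For each $k$, choose a maximizing index $l(k)$ and put $g_k=w_{l(k)}$. Take numbers $t_{kj}$, $j\ne k$, with $\sum t_{kj}^2=1$, and let $u_j=\sum_{k\ne j}t_{kj}g_k(Z_k)$. Since $\partial_ju_j=0$,
$$\sum_{j\ne k}t_{kj}v_j^{k\,l(k)}=E\{R\,\delta(u)\}.$$
It suffices to show that $E\delta(u)^2\le C$.

The $g_k$ are centered, so (G1) gives $E(u^T\Omega u)\le\Lambda\sum_jEu_j^2\le C$. The other term in (G3) is
$$\sum_{j\ne k}t_{kj}t_{jk}E\{g_j'(Z_j)g_k'(Z_k)\}.$$
By the Hermite expansion, each expectation is at most $\max_{r\ge1}r|\Sigma_{jk}|^{r-1}\|g_j\|_2\|g_k\|_2$ in absolute value. Now $|\Sigma_{jk}|\le1-1/\Lambda$, and $r\rho^{r-1}\le1/(1-\rho)$ for $0\le\rho<1$. So this term is also at most $C$. ∎

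### A.2. Proof of Theorem 1

*Part (i).* If $k\notin\mathcal M_*$, integration by parts in $z_k$ gives $\tau_k(w)=0$ for the weights $w_l$ and for all polynomials. As $w$ ranges over the polynomials, $zw-w'$ ranges over the centered polynomials. By (2.3), $a_k$ is constant.

Next take polynomials $u_k=u_k(Z_k)$, and put $\psi_k=Z_ku_k-u_k'$. Then $E\psi_k^2=Eu_k^2+E(u_k')^2$. By (2.3) and (G3),
$$\sum_kE(a_k\psi_k)=E\{R\,\delta(u)\}\le\Big\{\Lambda\operatorname{Var}(R)\sum_kE\psi_k^2\Big\}^{1/2}.$$
Let $\psi_k$ tend to $a_k-Ea_k$ in $L^2$.

*Part (ii).* Changing the signs of coordinates preserves (C1), so we may take $m$ nondecreasing in every coordinate. Write $m(x,y)$ for its value at $z_k=x$, $z_{-k}=y$, taken right continuous in $x$. Let $\pi(y\mid x)$ be the density of $Z_{-k}$ given $Z_k=x$. Then $\partial_x\log\pi(y\mid x)=-\eta_k$. Stieltjes integration by parts in (2.2) gives
$$a_k(x_2)-a_k(x_1)=\int\!\!\int_{(x_1,x_2]}\pi(y\mid x)\,m(dx,y)\,dy.\tag{A.1}$$
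Hence $a_k$ is nondecreasing. Since $\pi>0$, it is constant only if $m(\cdot,y)$ is constant for almost every $y$.

*Part (iii).* We may assume $s\ge1$. After changing signs and renaming the components, $m(z)=g(\sum_kf_k(z_k))$. Here $g$ and the $f_k$ are nondecreasing, $0\le g\le1$, and $f_k=0$ off $\mathcal M_*$.

Let $Z'$ be a conditionally independent copy of $Z$ given $Z_A$. For two values $t,t'$ of the index, the sign of $Q(y,t)-Q(y,t')$ does not change with $y$. Jensen's inequality therefore gives
$$\mathcal R(A)\le E|m(Z)-m(Z')|.\tag{A.2}$$

*Step 1: small independent perturbations.* Let $K^2=6\Lambda\log n$ and $\sigma=1/K$. Let $\xi$ have independent standard normal entries off $A$ and zeros on $A$. Let $V$ be an independent centered normal vector such that $Z^\pm=V\pm\sigma\xi$ are $N(0,\Sigma)$. It exists because $\sigma^2<1/\Lambda$.

Given the coordinates in $A$, the remaining parts of $Z^+$ and $Z^-$ have a common covariance $\Sigma_{\cdot|A}$ and cross-covariance $\Sigma_{\cdot|A}-2\sigma^2I$. The eigenvalues of $\Sigma_{\cdot|A}$ lie in $[1/\Lambda,\Lambda]$, so the canonical correlations lie in $[0,1-2\sigma^2/\Lambda]$. The Hermite expansion then gives, for bounded $\psi$,
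$$E\{\psi(Z)-\psi(Z')\}^2\le\frac{\Lambda}{2\sigma^2}E\{\psi(Z^+)-\psi(Z^-)\}^2.$$
Apply this to $\psi=I(m>t)$ and integrate over $t\in[0,1]$. We obtain
$$E|m(Z)-m(Z')|\le CK^2\,E|m(Z^+)-m(Z^-)|.\tag{A.3}$$

*Step 2: random signs.* From now on, $k$ runs over $\mathcal M_*\setminus A$. Put $r_k=\sigma|\xi_k|$ and
$$d_k=\tfrac12\{f_k(V_k+r_k)-f_k(V_k-r_k)\},\qquad\Gamma_k=m(V_k+r_k,Z^+_{-k})-m(V_k-r_k,Z^+_{-k}).$$
Then $d_k\ge0$ and $0\le\Gamma_k\le1$.

Condition on $V$ and on all $|\xi_k|$, and let $E_\epsilon$ average over the signs $\epsilon_k$ of the $\xi_k$. We have $m(Z^\pm)=g(t_0\pm S)$, where $t_0$ is fixed and $S=\sum_k\epsilon_kd_k$. The quantity $|g(t_0+S)-g(t_0-S)|$ is nondecreasing in $|S|$. By Chebyshev's association inequality,
$$E_\epsilon|S|\cdot E_\epsilon|m(Z^+)-m(Z^-)|\le E_\epsilon\big[S\{g(t_0+S)-g(t_0-S)\}\big]=\sum_kd_kE_\epsilon\Gamma_k.$$
Khintchine's inequality gives $E_\epsilon|S|\ge\|d\|_2/\sqrt3$. Hence, with $0/0=0$,
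$$E|m(Z^+)-m(Z^-)|\le\sqrt3\sum_kE\Big(\frac{d_k}{\|d\|_2}\Gamma_k\Big).\tag{A.4}$$

*Step 3: a deterministic scale.* Let $M=2\Lambda K^2$. We construct $U_k\in[0,1]$, depending only on $(V_k,r_k)$, such that
$$\sum_kEU_k^2\le M,\qquad P\big(d_k/\|d\|_2>U_k\text{ for some }k\big)\le e^{1-K^2/2}.\tag{A.5}$$
If $\sum_kP(d_k>0)\le M$, take $U_k=I(d_k>0)$.

Otherwise take $U_k=\min(d_k/t,1)$, with $t>0$ chosen by continuity so that $\sum_kEU_k^2=M$. When $\sum_kU_k^2\ge1$, we have $\|d\|_2\ge t$, and so $d_k/\|d\|_2\le U_k$ for all $k$. Apply (G2) to $V$ with $b=2\Lambda$, given $\xi$. Then use the independence of the $\xi_k$ and Jensen's inequality. This gives
$$Ee^{-\sum_kU_k^2}\le\prod_k\big(Ee^{-2\Lambda U_k^2}\big)^{1/(2\Lambda)}\le\prod_k\big(1-\tfrac12EU_k^2\big)^{1/(2\Lambda)}\le e^{-K^2/2}.$$
Markov's inequality completes the proof of (A.5).

*Step 4: comparison with $a_k$.* Given $Z^+_{-k}=y$, the law of $Z_k^+$ is $N(\mu(y),\nu^2)$ with $1/\Lambda\le\nu^2\le1$, and the law of $V_k$ is $N(\mu(y),\nu^2-\sigma^2)$. Let $\mathcal G_k$ be the event that $|V_k|$, $|\xi_k|$ and $|\mu(Z^+_{-k})|$ are all at most $K$. Then $P(\mathcal G_k^c)\le6e^{-K^2/2}$.

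Let $\tilde\pi(y\mid v)$ be the density of $Z^+_{-k}$ given $V_k=v$, and let $\varphi_b$ be the $N(0,b)$ density. Bayes' formula gives
$$\frac{\tilde\pi(y\mid v)}{\pi(y\mid x)}=\frac{\varphi_{\nu^2-\sigma^2}(v-\mu(y))}{\varphi_{\nu^2}(x-\mu(y))}\cdot\frac{\varphi_1(x)}{\varphi_{1-\sigma^2}(v)}\le Ce^{CK|x-v|}$$
whenever $|v|\le K$, $|\mu(y)|\le K$ and $|x-v|\le1$. Here we used $\sigma^2v^2\le1$.

Almost surely, $\Gamma_k$ is the mass of $m(dx,Z^+_{-k})$ on $(V_k-r_k,V_k+r_k]$. On this interval $K|x-V_k|\le|\xi_k|$. Moreover, $\xi_k$ is independent of $(V_k,Z^+_{-k})$. Integrate over $Z^+_{-k}$ and use (A.1):
$$E(U_k\Gamma_k;\mathcal G_k)\le CE\big\{U_ke^{C|\xi_k|}\,|a_k(Z_k^+)-a_k(Z_k^-)|;\ |Z_k^\pm|\le K+1\big\}.$$
Given $Z_k^\pm=x$, the law of $\xi_k$ is $N(\pm\sigma x,1-\sigma^2)$. So its conditional exponential moments are bounded for $|x|\le K+1$. Center $a_k$ and apply the Cauchy–Schwarz inequality to get
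$$E(U_k\Gamma_k)\le C(EU_k^2)^{1/2}\mathcal I_k^{1/2}+6e^{-K^2/2}.$$

Combining this with (A.2)–(A.5) gives
$$\mathcal R(A)\le CK^3\Big(\sum_{k\notin A}\mathcal I_k\Big)^{1/2}+CK^2se^{-K^2/2}.$$
The last term is at most $C/n$. ∎

### A.3. Proof of Proposition 1

We drop the index $k$. Since $\chi_l=\sqrt{q_l}\,w_l+E\chi_l$ and $E\chi_l\le Cq_l$,
$$|\tau(\chi_l)|\le C\sqrt{q_l}\,\omega.\tag{A.6}$$
The $\chi_l$ sum to one on $[-z_0,z_0]$, where $z_0=L-4/L$.

*Monotone case.* Take $a$ nondecreasing. By (2.3), $\tau(\chi_l)=\int\chi_l\varphi\,da$, and so (A.6) gives
$$\int\chi_l\,da\le C\omega L^{-1/2}e^{(l/L)^2/4}.$$
For $|z|\le z_0$, sum over the $\chi_l$ that meet the interval from $0$ to $z$:
$$|a(z)-a(0)|\le C\omega L^{1/2}\int_0^{|z|+2/L}e^{x^2/4}\,dx\le C\omega L^{1/2}e^{z^2/4}.$$
This range contributes at most $CL^2\omega^2$ to $E\{a(Z)-a(0)\}^2$. For all $z$, (2.2) gives $|a(z)-a(0)|\le1+\sqrt\Lambda|z|$. So the range $|z|>z_0$ contributes at most $CL\varphi(z_0)\le CL\lambda^2$. The claim follows because $L^2\le2\log n$.

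*Smooth case.* By the Hermite expansion, there is a function $w$ with $zw-w'=a-Ea$. It satisfies
$$E(a'w)=\mathcal I,\qquad\|w\|_2^2+\|w'\|_2^2=\mathcal I,\qquad\|zw\|_2\le2\sqrt{\mathcal I}.$$
Let $\bar w_l$ be the average of $w$ over the support of $\chi_l$, and put $\tilde w=\sum_l\bar w_l\chi_l$. Then $\sum_lq_l\bar w_l^2\le C\mathcal I$. Poincaré's inequality on intervals of length $2/L$ gives
$$\|w-\tilde w\|_2\le C\|w'\|_2/L+\|wI(|z|>z_0)\|_2\le C\sqrt{\mathcal I}/L.$$
There are at most $2L^2$ weights, so (A.6) gives $|E(a'\tilde w)|=|\tau(\tilde w)|\le CL\omega\sqrt{\mathcal I}$. Therefore
$$\sqrt{\mathcal I}\le CL\omega+C\|a'\|_2/L.$$
By assumption, the last term is at most $\sqrt{\mathcal I}/2$. ∎

### A.4. Estimated scores and directions

From now on $\lambda$ is below a small constant, which forces $n$ to be large.

**Lemma 2.** *Except with probability $Cpne^{-\ell}$, the following hold conditionally on the reference sample.*

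*(a) The matrix $\tilde\Sigma=E\Delta\Delta^T$ satisfies $\|\tilde\Sigma-\Sigma\|_{\rm op}\le C\lambda$. Each $\theta^T\Delta$ is sub-Gaussian with constant $C\|\theta\|_2$.*

*(b) Fix $k$, a weight $w\in\{1\}\cup\{w_l\}$, and $\theta$ with $\|\theta\|_2\le4\Lambda$. On a new batch, except with probability $2e^{-\ell}$,*
$$\big|\hat\tau_k(w,\theta)-E[R\{w(Z_k)\theta^TZ-w'(Z_k)\}]\big|\le C\lambda.$$

*Proof.* Put $\lambda_1=\sqrt{\ell/n}\le C\lambda(\log n)^{-3/2}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $|\hat R-R|\le C\lambda_1$.

Write $\hat Z_k=h_k(Z_k)$, where $h_k$ is nondecreasing. Apply Bernstein's inequality at the quantiles of orders $i/n$ and interpolate by monotonicity. With the stated probability, for every $k$ the empirical distribution function of $Z_k$ differs from $\Phi(z)$ by at most $C\lambda_1\sqrt{\varphi(z)}+C\lambda_1^2$.

For $|z|\le L$ we have $\varphi(z)\ge\lambda^2$, and $\varphi$ varies by a bounded factor within distance $1/L$ of $z$. Hence
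$$|h_k(z)-z|\le C\lambda_1/\sqrt{\varphi(z)}\le1/L\qquad(|z|\le L).\tag{A.7}$$
For $z>L$, monotonicity gives $h_k(z)\in[L-1/L,L]$, and symmetrically for $z<-L$. It follows that $|h_k(z)|\le|z|+1$ and
$$E\{h_k(Z_k)-Z_k\}^2\le CL\lambda_1^2+C\varphi(L)\le C\lambda^2.$$
By (G1),
$$\|\theta^T(\hat Z-E\hat Z)-\theta^TZ\|_2\le C\lambda\|\theta\|_2.\tag{A.8}$$
This gives the first part of (a). For the second, apply (G2) to the functions $\exp\{\theta_k(h_k-Eh_k)\}$.

We prove (b) for $w=w_l$, writing $q=q_l$. The case $w=1$ follows directly from (a), (A.8) and Bernstein's inequality. Let $\mathcal G=\{|LZ_k-l|\le2\}$, so that $P(\mathcal G)\le Cq$. Off $\mathcal G$, the functions $\chi_l$ and $\chi_l'$ vanish at both $Z_k$ and $\hat Z_k$. In particular, $\|w(\hat Z_k)\|_2\le C$ and $\|w'(\hat Z_k)\|_2\le CL$.

The mean of (2.7) is
$$E\big[\hat R\{w(\hat Z_k)\theta^T(\hat Z-E\hat Z)-w'(\hat Z_k)\}\big].$$
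We make three replacements.

- Replacing $\hat R$ by $R$ costs at most $CL\lambda_1$.
- Replacing $\theta^T(\hat Z-E\hat Z)$ by $\theta^TZ$ costs at most $C\lambda$, by (A.8).
- Replacing $\hat Z_k$ by $Z_k$ matters only on $\mathcal G$. There $|\hat Z_k-Z_k|\le C\lambda_1/\sqrt{Lq}$ and $E(|\theta^TZ|\mid Z_k)\le CL$. The Lipschitz constants of $w$ and $w'$ are at most $CL/\sqrt q$ and $CL^2/\sqrt q$. The cost is at most $CL^{3/2}\lambda_1$.

The total is at most $C\lambda$.

It remains to bound the fluctuation. With $\zeta=\theta^T\Delta$, a summand of (2.7) is at most $C|\zeta|+Cq^{-1/2}I_{\mathcal G}(|\zeta|+L)$ in absolute value. Apply Hölder's inequality with exponent $L^2$, using $q^{-1/L^2}\le C$ and $\|\zeta\|_{rL^2}\le CL\sqrt r$. For $r\ge2$, the $r$th absolute moment of the summand is then at most $r!(CL)^rq^{1-r/2}$. Bernstein's inequality bounds the fluctuation by $CL(\alpha+\alpha^2/\sqrt q)$. This is at most $C\lambda$, by (2.6) and $q\ge\lambda^2/L$. ∎

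We now condition on a reference sample as in Lemma 2. The balancing step is an instance of approachability [Blackwell (1956)] with an exponential potential [Cesa-Bianchi and Lugosi (2006)].

**Lemma 3.** *Fix $k\in J$, $A\subset J$ and $v\in\mathbb R^J$. Suppose that $\alpha^2|A|\le c$ and $C_0\ge1$. Except with probability $CTpe^{-\ell}$, the direction $\theta=\theta(k,A,J)$ satisfies $\|\theta\|_2\le4\Lambda$ and*
$$|v^T(\Sigma\theta-e_k)|\le C\lambda\big(\|v\|_2+\|v_{J\setminus A}\|_1\big).\tag{A.9}$$

*Proof.* First consider one balancing step with $\|u\|_2=1$. Let $E_i$ denote expectation given the pairs before the $i$th, and let $g_i=D_i-D_{i-1}$. Then $E_ig_i=(\tilde\Sigma\vartheta_i)_J-u$. The eigenvalues of $\tilde\Sigma$ are at least $1/(2\Lambda)$, so
$$y_i^TE_ig_i\le-\|y_i\|_2+\|y_i\|_2=0.$$
By Lemma 2(a), each $g_{ij}$ is conditionally sub-exponential with a bounded constant.

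Put $\Psi_i=\sum_{j\in J}\cosh(\alpha D_{ij})$. The inequality
$$\cosh(a+b)\le\cosh a+b\sinh a+b^2e^{|b|}\cosh a$$
gives $E_i\Psi_i\le(1+C\alpha^2)\Psi_{i-1}$. Thus $E\Psi_N\le pe^{C\ell}$. By Markov's inequality, $\|D_N\|_\infty\le C\ell/\alpha=C\alpha N$ except with probability $e^{-\ell}$.

The martingale Bernstein inequality gives $\|\sum_i(g_i-E_ig_i)\|_\infty\le C\alpha N$, except with probability $2pe^{-\ell}$. Subtract and divide by $N$. By scaling, for any fixed $u$,
$$\|(\tilde\Sigma\mathcal B_J(u))_J-u\|_\infty\le C\alpha\|u\|_2,\qquad\|\mathcal B_J(u)\|_2\le2\Lambda\|u\|_2.\tag{A.10}$$

Now consider the direction. Put
$$\rho^r=(\tilde\Sigma\theta^r)_J-u^r,\qquad\nu^r=\{(\hat\Sigma^r-\tilde\Sigma)\theta^r\}_A.$$
Each batch is independent of the vector to which it is applied. By (A.10) and Bernstein's inequality, with the stated probability we have, for all $r$,
$$\|\rho^r\|_\infty+\|\nu^r\|_\infty\le C\alpha\|u^r\|_2,\qquad|v^T\nu^r|\le C\alpha\|u^r\|_2\|v\|_2.$$
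Since $u^{r+1}=-\rho^r_A-\nu^r$, we get
$$\|u^{r+1}\|_2\le C\alpha\sqrt{|A|}\,\|u^r\|_2\le\|u^r\|_2/2.$$
Hence $\|u^r\|_2\le2^{-r}$ and $\|\theta\|_2\le4\Lambda$. Moreover,
$$(\tilde\Sigma\theta)_J-e_k=\sum_{r<T}(\rho^r+u^{r+1})-u^T=\sum_{r<T}(\rho^r_{J\setminus A}-\nu^r)-u^T,$$
where $u^T$ denotes the last iterate. Take the inner product with $v$. The bound (A.9) follows from $2^{-T}\le\lambda$ and Lemma 2(a). ∎

### A.5. Proof of Theorem 2

Put $a=1/(2\Lambda^4)$ and $C_0=6/a$. Choose $c_1$ so small that Lemma 3 applies to all sets of size at most $2dT+1$; this is possible by (2.6). Every set used in the procedure is of at most this size. If the constant $c$ in the theorem is small enough, then $d\ge2s$.

Let $B_t=\mathcal M_*\setminus A_t$ and $n_t=|B_t|$. For a set $J$, let $b^J$ be the slope of the linear regression of $R$ on $Z_J$. It satisfies $\|b^J\|_2\le C$.

*Step 1: errors in one round.* For any $\theta$,
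$$E[R\{w_l(Z_k)\theta^TZ-w_l'(Z_k)\}]=\tau_k(w_l)+(v^{kl})^T(\Sigma\theta-e_k).$$
For $\theta$ supported on a set $J$ that contains $k$,
$$E(R\,\theta^TZ)=b^J_k+(b^J)^T(\Sigma\theta-e_k).$$
Given the earlier rounds, $A_t$ is fixed. By Lemma 1,
$$\|v^{kl}_{A_t^c}\|_1\le C+\sqrt{n_t}\,\|v^{kl}_{-k}\|_2.$$

Apply Lemmas 1–3, and take a union bound over rounds, predictors and weights. We obtain a constant $C_1\ge1$ and deterministic numbers $\kappa_k\ge0$, with $\sum_k\kappa_k\le1/4$, such that the following holds. With probability at least $1-1/(pn)$, in every round $t$ and for every $k$,
$$|\hat\omega_k^+-\omega_k^+|\le C_1\lambda\big(1+\sqrt{n_t\kappa_k}\big),\qquad\big|\hat b_k-b_k^{A_t\cup\{k\}}\big|\le C_1\lambda.\tag{A.11}$$
This defines $C_1$. Put $C_2=8C_1\Lambda^{5/2}$. The rest of the proof is deterministic.

*Step 2: progress from the nonlinear scores.* Since $R-\gamma^TZ$ is uncorrelated with $Z$, the vector $b^J$ is also the slope of $\gamma^TZ$ on $Z_J$. Define the unexplained linear variance
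$$\mathcal E_t=(\gamma-b^{A_t})^T\Sigma(\gamma-b^{A_t})\ge\|\gamma-b^{A_t}\|_2^2/\Lambda\ge\|\gamma_{B_t}\|_2^2/\Lambda.\tag{A.12}$$

Call $k$ exceptional in round $t$ if $n_t\kappa_k>1$. There are at most $n_t/4$ exceptional indices. For all others, the error in $\hat\omega_k^+$ is at most $2C_1\lambda$. So at most $s+n_t/4\le d$ indices have $\hat\omega_k^+>2C_1\lambda$, and all of them belong to $A_{t+1}$.

It follows that each member of $B_{t+1}$ is weak, or is exceptional, or has $|\gamma_k|\ge C_2\lambda$. By (A.12),
$$n_{t+1}\le s_{\rm w}+\frac{n_t}4+\frac{\Lambda\mathcal E_t}{C_2^2\lambda^2}.\tag{A.13}$$

*Step 3: progress from the linear scores.* Let $\Gamma$ be the conditional covariance matrix of $Z_{A_t^c}$ given $Z_{A_t}$. Its eigenvalues lie in $[1/\Lambda,\Lambda]$, and its diagonal entries are at most one. Put $\pi=\Gamma\gamma_{A_t^c}$. For $k\notin A_t$, write
$$b_k=b_k^{A_t\cup\{k\}}=\pi_k/\Gamma_{kk},\qquad\text{so that}\qquad|\pi_k|\le|b_k|\le\Lambda|\pi_k|.$$
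Since $\gamma$ is supported on $\mathcal M_*$, we have $\mathcal E_t=\gamma_{B_t}^T\Gamma_{B_tB_t}\gamma_{B_t}$. Hence
$$\|b_{B_t}\|_2^2\ge\|\pi_{B_t}\|_2^2\ge\mathcal E_t/\Lambda.$$

Let $J$ consist of the $n_t$ indices outside $A_t$ with the largest $|\hat b_k|$. Then $J\subset A_{t+1}$, and (A.11) gives $\|b_J\|_2\ge\|b_{B_t}\|_2-2C_1\lambda\sqrt{n_t}$. Adding $J$ to the working set lowers $\mathcal E_t$ by
$$\pi_J^T\Gamma_{JJ}^{-1}\pi_J\ge\|b_J\|_2^2/\Lambda^3.$$
Therefore
$$\mathcal E_{t+1}\le(1-a)\mathcal E_t+4C_1^2\lambda^2n_t.\tag{A.14}$$

*Step 4: contraction.* Let $H_t=n_t+\mathcal E_t/(16C_1^2\lambda^2)$. The choice of $C_2$ gives $16C_1^2\Lambda/C_2^2=a/2$. So (A.13) and (A.14) imply
$$H_{t+1}\le s_{\rm w}+(1-a/2)H_t.$$
Since $H_0\le2n$, we obtain $H_T\le2s_{\rm w}/a+2n^{-2}$. If $s_{\rm w}=0$, the integer $n_T$ is zero, and then $\mathcal E_T=0$. In all cases,
$$n_T\le Cs_{\rm w},\qquad\mathcal E_T\le Cs_{\rm w}\lambda^2.$$

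*Step 5: the last round.* By (A.11), $|\hat\omega_k-\omega_k|\le C_1\lambda+\epsilon_k$, where
$$\epsilon_k=|b_k^{A_T}-\gamma_k|+C_1\lambda\sqrt{n_T\kappa_k}.$$
By (A.12) and Step 4, $\sum_k\epsilon_k^2\le Cs_{\rm w}\lambda^2$.

A selected inactive index has $\epsilon_k>C_1\lambda$, so there are at most $Cs_{\rm w}$ of them. An unselected active index that is not weak has $C_2\lambda\le\omega_k\le3C_1\lambda+\epsilon_k$, and hence $C_2\lambda\le\omega_k\le2\epsilon_k$. There are at most $Cs_{\rm w}$ such indices, and their values $\omega_k^2$ sum to at most $Cs_{\rm w}\lambda^2$. The weak indices obey the same two bounds by definition. ∎

### A.6. Proof of Theorem 3

For (i), Theorem 1(i) and (3.1) give $(s+1)\lambda^2\le c$, provided that the constant in (3.1) is large. Under (M1), each $a_k$ is monotone by Theorem 1(ii). Proposition 1 and (3.1) then give $\omega_k\ge C_2\lambda$ on $\mathcal M_*$. Thus $s_{\rm w}=0$, and Theorem 2 applies.

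For (ii), we may assume $s\ge1$, since otherwise Theorem 2 gives $\widehat{\mathcal M}=\varnothing$ and $\mathcal R(\varnothing)=0$. Theorem 2 gives $|\widehat{\mathcal M}|\le Cs$. Together with Proposition 1, it also gives
$$\sum_{k\notin\widehat{\mathcal M}}\mathcal I_k\le Cs\lambda^2\log n.$$
Theorem 1(iii) holds for every set, so we may apply it to $A=\widehat{\mathcal M}$. ∎

### A.7. Proof of Theorem 4

Take $s$ disjoint blocks of $B$ indices. Choose one index $J_i$ uniformly and independently from each block. Let
$$Y=b\sum_{i=1}^sX_{J_i}+\varepsilon,\qquad b^2=\frac{\log B}{4n}.$$
Then $sb^2\le1$, and each active predictor has
$$\mathcal I_k\ge\gamma_k^2=\frac{b^2}{4\pi(1+sb^2)}\ge\frac{\log B}{32\pi n}.$$

Comparison with the model $b=0$ shows that the mutual information between $(J_1,\dots,J_s)$ and the data is at most $nsb^2/2$. By independence, the informations of the single $J_i$ sum to at most the same amount.

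Let $P_1$ be the average over $i$ of $P(J_i\in\widetilde{\mathcal M})$. If the $J_i$ were independent of the data, this average would be at most $B^{-1/2}$. Data processing and convexity of the Kullback–Leibler divergence give
$$\tfrac12P_1\log B-\log2\le nb^2/2.$$
Since $B\ge256$, we get $P_1\le1/2$. So the number $j$ of missed active predictors has $Ej\ge s/2$.

Finally, fix a set $A$ that misses $j$ active predictors. Let $U\sim N(0,b^2j)$ be their contribution to $Y$, and let $V$ be the contribution of the other active predictors. Then $m=\Phi\{(V+U)/\sqrt{2+sb^2}\}$. Since $U$ is independent of $\mathbf X_A$,
$$\mathcal R(A)\ge E|m-E(m\mid\mathbf X_A)|\ge E(m\operatorname{sgn}U)\ge cb\sqrt j.$$
The second claim follows from $E\sqrt j\ge Ej/\sqrt s\ge\sqrt s/2$. ∎
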